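# Optimal Regret Rates for Contextual Bandit Optimization with Concavity Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In many contextual bandit problems the mean reward is known to be concave in the action. Li and Laber modeled this by conditioning a spline Gaussian process on concavity, and proved regret $O(\sqrt{T\gamma_T\log T})$, where $\gamma_T$ is the maximal information gain. We give a new algorithm for the same posterior. Its expected regret is $O(\sqrt{T\gamma_T})$ for every kernel and every compact set of scalar actions. When the reward has curvature, the information gain is in effect evaluated at the regret instead of the horizon. With matching lower bounds, this determines the optimal Bayesian regret up to constant factors. For $d$-dimensional contexts it is $\sqrt{T\log^{d+1}T/(\log\log T)^d}$ under the Gaussian kernel and $T^{(2\nu+d)/(4\nu+d)}$ under the Matérn-$\nu$ kernel. The second rate improves the earlier bound by a power of $T$. For Matérn kernels and $d\ge3$, we also show that no algorithm attains this exponent when the prior is not conditioned on concavity.

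## 1 INTRODUCTION

A contextual bandit algorithm repeatedly observes a context, chooses an action, and receives a noisy reward. How quickly it learns depends on what is known about the reward in advance. In dosing and pricing, a common piece of knowledge is that the mean reward is concave in the action.

Li and Laber (2026) encode this knowledge in the Concave Spline Gaussian Process (CSGP) model. Their main result bounds the regret of an upper confidence bound (UCB) algorithm by $O(\sqrt{T\alpha_T^*\gamma_T})$ with probability $1-\delta$. The confidence parameter $\alpha_T^*$ depends on the data, and is only guaranteed not to exceed the usual value, of order $\log(T/\delta)$. They ask whether it can be made strictly smaller. They also expect that concavity has no effect on the asymptotic rate.

This paper introduces CSGP-Pair, which randomizes between a greedy action and an optimistic challenger. We prove three results.

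1. For every kernel, $\alpha_T^*$ can be replaced by a constant in expectation, and by $\log\log T$ uniformly over time at a fixed confidence level. The same algorithm adapts to unknown curvature, which lets $\gamma_T$ be replaced by $\gamma_n$ with $n\ll T$ (Proposition 2).
2. For Gaussian and Matérn kernels, the resulting rates are optimal up to constants (Proposition 3).
3. For Matérn kernels and $d\ge3$, concavity changes the optimal exponent (Proposition 4).

The table uses the sharp order of $\gamma_T$ in both columns.

| Kernel | Bound of Li and Laber | Optimal rate (this paper) |
|---|---|---|
| Gaussian | $\sqrt{T\log^{d+2}T/(\log\log T)^d}$ | $\sqrt{T\log^{d+1}T/(\log\log T)^d}$ |
| Matérn-$\nu$ | $T^{\frac{\nu+d}{2\nu+d}}\sqrt{\log T}$, for $\nu>2$ | $T^{\frac{2\nu+d}{4\nu+d}}$, for $\nu>0$ |

## 2 BACKGROUND

### 2.1 Concave Contextual Bandit

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal A\subseteq[0,1]$ be compact. In round $t$ the learner sees $x_t\in\mathcal X$, selects $a_t\in\mathcal A$, and observes $y_t=f(a_t,x_t)+\epsilon_t$, with independent $N(0,\sigma^2)$ noise. Contexts come from a *context rule*, which may use the whole observed history and independent randomness. The regret is
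$$R_T=\sum_{t\le T}r_t,\qquad r_t=\max_{a\in\mathcal A}f(a,x_t)-f(a_t,x_t).$$
Throughout, maximizers are chosen measurably.

### 2.2 Gaussian Processes

For a Gaussian process (GP) on $\mathcal A\times\mathcal X$ with kernel $k_f$, the maximal information gain is
$$\gamma_n=\max_{z_1,\dots,z_n}\tfrac12\log\det\big(I+\sigma^{-2}[k_f(z_i,z_j)]_{i,j}\big).$$
We use the standard normalization $k_f(z,z)\le1$. A variable $X$ is *$v$-sub-Gaussian* if $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2v/2}$ for all real $\theta$.

### 2.3 Concave Splines

Let $M_1,\dots,M_{J-2}$ be a basis of continuous M-splines on $[0,1]$. They are nonnegative piecewise polynomials with integral one, and a combination of them with strictly positive weights equals $1$. Put $C_j(a)=\int_0^a\int_0^uM_j(s)\,ds\,du$ and
$$\phi(a)=(C_1(a),\dots,C_{J-2}(a),a,1)^\top.$$
The spline $\phi^\top\beta$ is concave whenever its *curvature coefficients* $\beta_1,\dots,\beta_{J-2}$ are nonpositive.

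When $\mathcal A$ is an interval, let $B$ be the least constant such that every spline $g$ satisfies $|g(a)-g(a')|\le B|a-a'|\max_{\mathcal A}|g|$ on $\mathcal A$. It is finite because the spline space has finite dimension.

## 3 RELATED WORK

The bound of Li and Laber builds on Srinivas et al. (2010) and Krause and Ong (2011). Janz et al. (2026) found the exact order of $\gamma_T$ for Gaussian and Matérn kernels.

Without contexts, Zheng (2026) obtains Bayesian regret $O(\sqrt{T\gamma_T\log\log T})$ for the Gaussian kernel. That paper also shows that uniform confidence bands must widen with the sample size. Iwazaki (2025) and Zheng (2026) obtain regret close to $\sqrt T$ because queries cluster near a single maximizer, which fails when the environment chooses the contexts. Ma and Scarlett (2026) show that $\sqrt{T\gamma_T}$ is nearly optimal over balls of a reproducing kernel Hilbert space (RKHS).

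Two frequentist results are close to ours. Chen and Gallego (2021) obtain regret $O(T^{(2+d)/(4+d)}\log^2T)$, and a nearly matching minimax lower bound, for Lipschitz rewards with quadratic maxima and i.i.d. contexts. This is our Matérn exponent at $\nu=1$. Akhavan et al. (2024) show that the larger exponent $(\nu+d)/(2\nu+d)$ is minimax for concave rewards that are $\nu$-Hölder in the context, $\nu\le1$. Their class, unlike the CSGP model, does not require the slope in the action to be equally smooth in the context. Our lower bounds hold on average under the CSGP prior itself, so they do not follow from minimax bounds.

Several of our tools have precedents:

- Bonuses proportional to a variance appear in O'Donoghue (2021).
- Multiscale arguments for one-dimensional convex bandits appear in Bubeck et al. (2015).
- Randomizing to cancel a baseline reward is the idea of Greenewald et al. (2017) and Krishnamurthy et al. (2018). Kirschner and Krause (2021) use it with kernels and pairs of actions.
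- The recursion in Lemma 2 goes back to Lai and Wei (1982).
- Our lower bound uses an uninformative optimal action, as in Broder and Rusmevichientong (2012).

## 4 PAIRED CONCAVE SPLINE GP BANDIT

### 4.1 Reward Model

The CSGP model of Li and Laber is $f(a,x)=\phi(a)^\top\beta(x)$. The coefficients $\beta_1,\dots,\beta_J$ are independent GPs with continuous paths, known means and known kernels $k_j$. Thus
$$k_f\{(a,x),(a',x')\}=\sum_j\phi_j(a)\phi_j(a')k_j(x,x').$$

### 4.2 Incorporating Concavity Information

For $S\subseteq\mathcal X$, let $\mathcal C(S)$ be the event that all curvature coefficients are nonpositive on $S$. Concavity may be known in advance on a set $S_0$, where $\mathcal C(S_0)$ has positive probability. We write $\mathbb P$ for the law of the interaction when the prior is conditioned on $\mathcal C(S_0)$.

In round $t$ the learner is told that $\mathcal C(\{x_t\})$ holds. If it does not hold, the interaction ends, and all sums run over the rounds actually played. Taking $S_0=\emptyset$ gives exactly the sequentially truncated posterior of Li and Laber.

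We also write $\mathbb P_S=\mathbb P(\cdot\mid\mathcal C(S))$ for a set $S\supseteq S_0$ of feasible contexts, which the learner need not know. Under $\mathbb P_S$, an interaction with contexts in $S$ never ends.

Let $\mathcal H_t$ be the information available just before $a_t$ is chosen, and let $\mu_t(a)=\mathbb E\{f(a,x_t)\mid\mathcal H_t\}$. Let $s_t^2(a,a')$ be the ordinary, untruncated GP posterior variance of $f(a,x_t)-f(a',x_t)$.

### 4.3 Concentration Properties

The first lemma is essentially contained in Li and Laber's calculation of the moment generating function. Proofs for this section are in Appendix B.

**Lemma 1.** *In every round played, conditionally on $\mathcal H_t$, the function $f(\cdot,x_t)$ is concave and $f(a,x_t)-f(a',x_t)$ is $s_t^2(a,a')$-sub-Gaussian.*

The next result controls the maximum of a random concave function at no cost for the size of $\mathcal A$.

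**Proposition 1.** *Let $F$ be a random continuous concave function on $[0,1]$ with continuous mean $\mu$, and let $c$ maximize $\mu$ over $\mathcal A$. Suppose $F(a)-F(c)$ is $v(a)$-sub-Gaussian for $a\in\mathcal A$, with $v$ continuous. For $\tau>0$, let $b$ maximize $\mu+v/\tau$ over $\mathcal A$. Then there is a variable $Z\ge0$ with $\mathbb Ee^Z\le19$ such that*
$$\max_{\mathcal A}F-\min\{F(b),F(c)\}\le 8v(b)/\tau+\tau(8+4Z).$$

### 4.4 UCB Algorithm

Fix a nondecreasing sequence $\ell_t\ge1$ and put $V_0=4$. In round $t$, CSGP-Pair sets $\tau_t=\sqrt{V_{t-1}/(t\ell_t)}$ and computes
$$c_t\in\operatorname*{argmax}_{a\in\mathcal A}\mu_t(a),\qquad b_t\in\operatorname*{argmax}_{a\in\mathcal A}\Big\{\mu_t(a)+\frac{s_t^2(a,c_t)}{\tau_t}\Big\}.$$
It plays $b_t$ or $c_t$ according to a fresh fair coin. It then sets $v_t=s_t^2(b_t,c_t)$ and $V_t=V_{t-1}+v_t$.

The algorithm needs neither the horizon nor a curvature bound. The only feature of the truncated posterior that it uses is the mean.

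### 4.5 Regret Analysis

Let $\varphi(a,x)=\bigoplus_j\phi_j(a)k_j(\cdot,x)$ be the feature map of $k_f$. Define
$$h_t=\tfrac12\{\varphi(b_t,x_t)-\varphi(c_t,x_t)\},\qquad\Gamma_T=\tfrac12\log\det\Big(I+\sigma^{-2}\sum_{t\le T}h_th_t^\top\Big).$$
Only one reward is observed per round. Even so, the coin flips make the variances $v_t$ behave as if the differences had been observed directly. The next two lemmas are proved in Appendix C.

**Lemma 2.** *With probability at least $1-\delta$, for all $T$,*
$$\sum_{t\le T}v_t\le32(3+\sigma^2)\Gamma_T+128\log(1/\delta).$$

**Lemma 3.** *For every integer $n\ge1$,*
$$\Gamma_T\le\gamma_n\Big(1+\frac{1+\sigma^{-2}}{n}\sum_{t\le T}\omega_t^2\Big).$$
*One may always take $\omega_t=1$. If $\mathcal A$ is an interval, one may take $\omega_t=B|b_t-c_t|/2$.*

Let $\kappa_T=\min_{t\le T}\min_{a\in\mathcal A}\{-\partial_a^2f(a,x_t)\}$ be the least curvature encountered. Our main bound is proved in Appendix D.

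**Proposition 2.** *Let $\delta\in(0,1)$ and $L=\log(e/\delta)$. Consider the bound*
$$R_T\le C\sqrt{\Lambda T(\gamma_T+L)}\tag{1}$$
*and, when $\mathcal A$ is an interval and $\kappa_T>0$, the bound*
$$R_T\le C\inf_{n\ge1}\Big\{\sqrt{\Lambda T(\gamma_n+L)}+\frac{\Lambda B^2}{\kappa_T}\cdot\frac{T\gamma_n}{n}\Big\}.\tag{2}$$
*There is a constant $C$, depending only on $\sigma$, such that CSGP-Pair satisfies the following under $\mathbb P$ for every context rule.*

1. *If $\ell_t\equiv\ell$, then for each $T$ the bounds hold with probability at least $1-\delta$, with $\Lambda=\ell+L^2/\ell$.*
2. *If $\ell_t=L+\log\log(et)$, then with probability at least $1-\delta$ the bounds hold for all $T$ simultaneously, with $\Lambda=\ell_T$.*

*In particular, $\ell_t\equiv1$ gives $\mathbb ER_T\le C\sqrt{T(1+\gamma_T)}$.*

Bound (1) has no factor $\log|\mathcal A|$ and needs no tail condition on the derivatives of $f$. In (2), at fixed confidence and curvature, the two terms balance when $n\asymp\sqrt{T\gamma_n}$. The regret is then of order $n$.

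### 4.6 Optimal Rates and the Value of Concavity

In this section $\mathcal A=[0,1]$, $\mathcal X=[0,1]^d$, and the $\beta_j$ are centered with a common kernel $k$. Set
$$\mathfrak R_T=\begin{cases}\sqrt{T\log^{d+1}T/(\log\log T)^d},&k\text{ Gaussian},\\ T^{(2\nu+d)/(4\nu+d)},&k\text{ Matérn with smoothness }\nu>0.\end{cases}$$
The symbols $\lesssim$ and $\gtrsim$ hide constants that may depend on $k,d,\sigma$, the spline basis and $S$. Statements are for all sufficiently large $T$.

**Proposition 3.**

1. *For every closed $S\supseteq S_0$ and every context rule with values in $S$, CSGP-Pair with $\ell_t\equiv1$ has $\mathbb E_SR_T\lesssim\mathfrak R_T$.*
2. *For each $T$ there is a deterministic context sequence on which every algorithm has $\mathbb E_{\mathcal X}R_T\gtrsim\mathfrak R_T$.*

No curvature assumption is needed here, because the conditioned prior supplies enough curvature by itself.

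For comparison, we now remove the concavity information. The reward is drawn from the same spline GP without truncation, and every round is played.

**Proposition 4.** *Let $k$ be Matérn-$\nu$. Under the untruncated prior there is a context rule against which every algorithm has $\mathbb ER_T\gtrsim T^{(\nu+d-1)/(2\nu+d-1)}$.*

This exponent exceeds $(2\nu+d)/(4\nu+d)$ exactly when $d\ge3$. Without concavity, the environment can keep presenting contexts at which two distant actions are tied. Both lower bounds are proved in Appendix E.

## 5 DISCUSSION

We determined the order in $T$ of the optimal Bayesian regret, against worst-case contexts, for both kernel families considered by Li and Laber. Concavity removes the union bound over actions. Curvature then keeps the competing actions close together, so that little information is needed to compare them.

The improvements come from a new algorithm, and we make no claim about the rate of the original one. The additive term $L$ in (1) is harmless when $\log(1/\delta)\lesssim\gamma_T$, but it matters for extremely small $\delta$. As in the earlier analysis, posterior quantities are assumed to be computed exactly. We do not settle the optimal dependence on $J$, the frequentist setting, or whether concavity changes the exponent when $d\le2$.

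# Supplementary Material

## A Key Results from the Literature

Write $H$ for the RKHS of $k$ on $[0,1]^d$.

**(F1)** Gaussian measures are log-concave (Prékopa, 1971). Hence, for a Gaussian vector $X$, a vector $u$ and a closed convex set $K$, the map $\theta\mapsto\Pr(X+\theta u\in K)$ is log-concave. Decreasing limits extend this to countably many linear constraints on a GP.

**(F2)** The support of a centered Gaussian element of a separable Banach space is the closure of its RKHS (van der Vaart and van Zanten, 2008). In particular, GPs with Gaussian or Matérn kernels have full support in $C([0,1]^d)$.

**(F3)** On $[0,1]^d$, the maximal information gain has order $\log^{d+1}n/(\log\log n)^d$ for the Gaussian kernel and $n^{d/(2\nu+d)}$ for the Matérn kernel (Janz et al., 2026, Table 1).

**(F4)** For the Matérn kernel, $H$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm (Wendland, 2004, Chapter 10). Rescaling a smooth bump therefore gives, for $w\in\mathcal X$ and $0<h\le1$, a function $\psi_{w,h}$ with $\|\psi_{w,h}\|_H\le1$. It vanishes outside the open ball of radius $h$ about $w$, and $\sup|\psi_{w,h}|=\psi_{w,h}(w)=c_0h^\nu$ for a constant $c_0\in(0,1/2]$.

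**(F5)** For the Gaussian kernel with length-scale $\varrho$, let $E(x)=\exp\{-\sum_ix_i^2/(2\varrho^2)\}$. Up to a common factor, the functions $E(x)x^\alpha/(\varrho^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $H$ (Steinwart and Christmann, 2008, Section 4.4). So a polynomial $\pi$ of degree at most $K$, whose coefficients have $\ell^1$ norm $\|\pi\|_1$, satisfies $\|E\pi\|_H\le C^{K+1}\sqrt{K!}\,\|\pi\|_1$.

**(F6)** Any two probability measures satisfy $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov, 2009, Lemma 2.6).

## B Proofs of the Concentration Properties

### B.1 Proof of Lemma 1

Contexts and actions depend on $f$ only through the observed history. The posterior is therefore the ordinary GP posterior conditioned on the convex event $K=\mathcal C(S_0\cup\{x_1,\dots,x_t\})$. On this event $f(\cdot,x_t)$ is concave.

Work under the ordinary posterior. Let $X$ be the centered version of $f(a,x_t)-f(a',x_t)$, with variance $v$. Gaussian tilting gives
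$$\mathbb E(e^{\theta X}\mid K)=e^{\theta^2v/2}\,\frac{\Pr\{\beta+\theta\operatorname{Cov}(\beta,X)\in K\}}{\Pr(\beta\in K)}.$$
By (F1), $\log\mathbb E(e^{\theta X}\mid K)-\theta^2v/2$ is concave in $\theta$. It lies below its tangent at zero, which is $\theta\,\mathbb E(X\mid K)$. ∎

### B.2 Proof of Proposition 1

Translate so that $c=0$. Put $G=F-F(0)$, $\Delta=-\mathbb EG$ and $w=\tau+v(b)/\tau$. Then $G$ is concave, $\Delta$ is convex, both vanish at $0$, and $\Delta\ge0$ on $\mathcal A$.

The choice of $b$ gives $v(a)/\tau-\Delta(a)\le v(b)/\tau-\Delta(b)$ on $\mathcal A$. Hence $\Delta(b)\le w$ and $v(a)\le\tau\{w+\Delta(a)\}$. Sub-Gaussianity yields, for $a\in\mathcal A$,
$$\mathbb Ee^{G(a)/\tau}\le e^{\{w-\Delta(a)\}/(2\tau)},\qquad\mathbb Ee^{|G(a)|/\tau}\le2e^{2w/\tau}\ \text{ if }\Delta(a)\le w.\tag{3}$$

We now select points that control $G$ on $\mathcal A_+=\mathcal A\cap[0,\infty)$.

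*Inner points.* Let $r$ be the largest point of $\mathcal A_+$ with $\Delta(r)\le w$. By convexity, $\Delta\le w$ on $[0,r]$. If $r=0$, no inner point is needed. Otherwise select $r$, $u'=\max(\mathcal A\cap[0,r/2])$ and $u''=\min(\mathcal A\cap[r/2,r])$. For $0\le a\le u'$, concavity gives
$$G(a)\le G(u')+\frac{u'-a}{r-u'}\{G(u')-G(r)\}\le2|G(u')|+|G(r)|.$$
For $u''\le a\le r$, it gives $G(a)\le(a/u'')G(u'')\le2|G(u'')|$.

*Outer points.* Every remaining point of $\mathcal A_+$ lies in a shell $\{a\in\mathcal A_+:2^jw\le\Delta(a)\le2^{j+1}w\}$ with $j\ge0$. Select the least point $u_j$ of each nonempty shell. Since $\Delta(a)/a$ is nondecreasing, the points of that shell satisfy $1\le a/u_j\le2$. Hence $G(a)\le(a/u_j)G(u_j)\le2G(u_j)_+$. By (3) and $w\ge\tau$,
$$\sum_j\mathbb Ee^{G(u_j)/\tau}\le\sum_{j\ge0}e^{-(2^j-1)/2}<2.$$

Repeat the construction to the left of $0$, and count $b$ as one more inner point. Let $Y$ be the maximum of $|G|$ over the at most seven inner points and of $G$ over the outer points. Then $\max_{\mathcal A}G\le3Y$ and $|G(b)|\le Y$, so the quantity to be bounded is at most $4Y$. Moreover,
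$$\mathbb Ee^{(Y-2w)/\tau}\le7\cdot2+2\cdot2=18.$$
Take $Z=(Y-2w)_+/\tau$. ∎

## C Information Gain of the Pairs

### C.1 Proof of Lemma 2

Write the played feature as $\varphi_t=m_t+\varepsilon_th_t$, where $m_t$ is the average of the two candidate features and $\varepsilon_t=\pm1$ is the coin. Both $m_t$ and $h_t$ have norm at most $1$ and are determined before the coin is tossed. With $\lambda=1+\sigma^2$, define
$$A_t=\lambda I+\sum_{i<t}h_ih_i^\top,\quad W_t=\sum_{i<t}\varepsilon_im_ih_i^\top,\quad q_t=h_t^\top A_t^{-1}h_t,\quad p_t=W_tA_t^{-1}h_t.$$
Then $q_t\le1$. The matrix determinant lemma and $\lambda\ge\sigma^2$ give
$$\sum_{t\le T}\frac{q_t}{1+q_t}\le\sum_{t\le T}\log(1+q_t)\le2\Gamma_T.\tag{4}$$

A GP posterior variance is the least error of a linear predictor:
$$\frac{v_t}4=\min_{u\in\mathbb R^{t-1}}\Big\{\Big\|h_t-\sum_{i<t}u_i\varphi_i\Big\|^2+\sigma^2\|u\|^2\Big\}.$$
Choose $u_i=\varepsilon_ih_i^\top A_t^{-1}h_t$. The residual vector is then $\lambda A_t^{-1}h_t-p_t$. Also $\lambda\|A_t^{-1}h_t\|^2+\|u\|^2=q_t$. Therefore
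$$v_t/4\le2\lambda q_t+2\|p_t\|^2.\tag{5}$$

Let $Q_t=\operatorname{tr}(W_tA_t^{-1}W_t^\top)\ge0$, so that $Q_1=0$. The Sherman–Morrison formula gives
$$Q_{t+1}-Q_t=\frac{q_t\|m_t\|^2+2\varepsilon_t\langle m_t,p_t\rangle-\|p_t\|^2}{1+q_t}.$$
Put $U_T=\sum_{t\le T}\|p_t\|^2/(1+q_t)$ and $\xi_t=2\langle m_t,p_t\rangle/(1+q_t)$. Summing and using (4), we get $U_T\le2\Gamma_T+\sum_{t\le T}\varepsilon_t\xi_t$. We also have $\sum_{t\le T}\xi_t^2\le4U_T$.

The process $\exp(\frac14\sum\varepsilon_t\xi_t-\frac1{32}\sum\xi_t^2)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{t\le T}\varepsilon_t\xi_t\le U_T/2+4\log(1/\delta)\quad\text{for all }T.$$
On this event, $\sum\|p_t\|^2\le2U_T\le8\Gamma_T+16\log(1/\delta)$. By (4), $\sum q_t\le4\Gamma_T$. Substituting both bounds into (5) proves the lemma. ∎

### C.2 Proof of Lemma 3

Select $z_1,\dots,z_n\in\mathcal A\times\mathcal X$ greedily, each maximizing the GP posterior variance given noisy observations at its predecessors. Put
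$$A=I+\sigma^{-2}\sum_{i\le n}\varphi(z_i)\varphi(z_i)^\top,\qquad s^2=\max_z\|A^{-1/2}\varphi(z)\|^2\le1.$$
Each $z_i$ had variance at least $s^2$ when it was selected. Hence
$$2\gamma_n\ge\log\det A\ge n\log(1+s^2/\sigma^2)\ge\frac{ns^2/\sigma^2}{1+\sigma^{-2}}.$$
By monotonicity and concavity of $\log\det$,
$$2\Gamma_T\le\log\det A+\sigma^{-2}\sum_{t\le T}\|A^{-1/2}h_t\|^2.$$

It remains to check that $\|A^{-1/2}h_t\|\le\omega_ts$. For $\omega_t=1$ this is the triangle inequality. For the second choice, fix a unit vector $u$. The map $a\mapsto\langle u,A^{-1/2}\varphi(a,x_t)\rangle$ is a spline bounded by $s$ on $\mathcal A$, so it is $Bs$-Lipschitz. Taking the supremum over $u$ gives the claim. ∎

## D Regret Proofs

### D.1 Proof of Proposition 2

Let $\bar r_t$ be the larger of the regrets of $b_t$ and $c_t$, and let $\bar R_T=\sum_{t\le T}\bar r_t\ge R_T$. Apply Lemma 1 and Proposition 1 conditionally on $\mathcal H_t$. This gives variables $Z_t\ge0$ with $\mathbb Ee^{Z_t}\le19$ and
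$$\bar r_t\le8v_t/\tau_t+\tau_t(8+4Z_t).$$
Set $Z_t=0$ in rounds that are not played.

Since $v_t\le4\le V_{t-1}$, we have $v_t/\sqrt{V_{t-1}}\le3(\sqrt{V_t}-\sqrt{V_{t-1}})$. Therefore
$$\bar R_T\le\sqrt{V_T}\Big\{24\sqrt{T\ell_T}+\sum_{t\le T}\frac{8+4Z_t}{\sqrt{t\ell_t}}\Big\}.\tag{6}$$

By Jensen's and Markov's inequalities, any fixed convex combination of the $Z_t$ exceeds $\log(19/\delta')$ with probability at most $\delta'$. This requires no independence.

*Case 1.* Use weights proportional to $t^{-1/2}$ and $\delta'=\delta/2$. The sum in (6) is then at most $CL\sqrt{T/\ell}$.

*Case 2.* Use uniform weights on each block $2^{j-1}\le t<2^j$, with $\delta'=\delta/\{2j(j+1)\}$. With probability at least $1-\delta/2$, the average of $Z_t$ on block $j$ is at most $C\ell_{2^{j-1}}$ for every $j$. Block $j$ then contributes at most $C(2^{j-1}\ell_{2^{j-1}})^{1/2}$. So the sum in (6) is at most $C\sqrt{T\ell_T}$ for all $T$.

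In both cases, Lemma 2 at level $\delta/2$ gives
$$\bar R_T^2\le C\Lambda T(\Gamma_T+L).\tag{7}$$
Lemma 3 with $n=T$ and $\omega_t=1$ now proves (1). Integrating the tail bound for $\ell=1$ gives the bound in expectation.

For (2), let $a_t^*$ be the optimal action. Strong concavity on an interval shows that an action $a$ has regret at least $\kappa_T(a-a_t^*)^2/2$. Hence $(b_t-c_t)^2\le8\bar r_t/\kappa_T$. By (7) and the second choice in Lemma 3, for every $n$,
$$\bar R_T^2\le C\Lambda T(\gamma_n+L)+C\,\frac{\Lambda B^2T\gamma_n}{\kappa_Tn}\,\bar R_T.$$
For nonnegative numbers, $R^2\le u+vR$ implies $R\le\sqrt u+v$. This proves (2). ∎

### D.2 Proof of Proposition 3, Part 1

A Gram matrix of $k_f$ has the form $\sum_jD_jKD_j$, where $K$ is a Gram matrix of $k$ and each $D_j$ is diagonal with entries in $[0,1]$. By subadditivity of $\log\det(I+\cdot)$, $\gamma_n$ is at most $J$ times the maximal information gain of $k$. So (F3) bounds $\gamma_n$.

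By (F2), $\mathcal C(S)$ has positive probability, and thus $\mathbb P_S\le C\,\mathbb P$. The Gaussian case now follows from the bound in expectation in Proposition 2.

For the Matérn case, let $\Psi(u)$ be the prior probability that all curvature coefficients are at most $u$ on $S$. It is positive by (F2) and log-concave by (F1), hence locally Lipschitz. Thus $1-\Psi(-u)/\Psi(0)\le Cu$ for $u\ge0$. Since $\sum_jM_j$ is bounded away from zero, it follows that $\mathbb P_S(\kappa_T<\delta)\le C\delta$.

Outside an event of $\mathbb P_S$-probability $C\delta$, we therefore have both $\kappa_T\ge\delta$ and (2) with $\Lambda\le2L^2$. Choosing $n=\lceil(T/\delta^2)^{(2\nu+d)/(4\nu+d)}\rceil$ gives
$$R_T\lesssim\log^2(e/\delta)\,\delta^{-d/(4\nu+d)}\,T^{(2\nu+d)/(4\nu+d)}.$$
This bound on the quantiles of $R_T$ is integrable over $\delta\in(0,1)$, because $d/(4\nu+d)<1$. ∎

## E Lower Bound Proofs

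### E.1 A Testing Lemma

Fix $\bar a\in(1/3,2/3)$ that is not a knot. Let $\bar\beta\in\mathbb R^{J-1}$ be the coefficients of the spline $2\bar aa-a^2$, omitting the intercept. Its curvature coefficients are strictly negative.

Apply the holomorphic implicit function theorem to the derivative of the polynomial piece containing $\bar a$. This gives $\eta>0$ and a holomorphic function $\mathsf a$ on $\{u\in\mathbb C^{J-1}:\|u-\bar\beta\|_\infty<2\eta\}$ with $|\mathsf a|\le1$. For $\eta$ small enough and real $u$ in this set, the spline with coefficients $u$ has:

- negative curvature coefficients;
- second derivative in $[-3,-1]$;
- maximizer $\mathsf a(u)\in[1/3,2/3]$.

If $\|\psi\|_H\le1$, then $k-\psi\otimes\psi$ is positive semidefinite. A GP with kernel $k$ can then be written as $\beta'+\zeta\psi$, with $\zeta\sim N(0,1)$ independent of $\beta'$. Split the slope $\beta_{J-1}$ in this way, and write $\beta^\psi=(\beta_1,\dots,\beta_{J-2},\beta')$.

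**Lemma 4.** *Let $N\le T$ and $0<s\le\min\{1/2,(N/T)^{1/4}\}$. Suppose that $w_1,\dots,w_N\in\mathcal X$ and $\psi_1,\dots,\psi_N$ in the unit ball of $H$ satisfy the following.*

*(a) $\psi_i(w_i)=s$ for every $i$, and $\sum_{i\ge l}\psi_i(w_l)^2\le2s^2$ for every $l$.*

*(b) For each $i$ there are an event $G_i$ of prior probability at least $p$ and a polynomial $P_i$, both determined by $\beta^{\psi_i}$, such that on $G_i$:*

- *$\|\beta^{\psi_i}(x)-\bar\beta\|_\infty\le\eta$ for all $x\in\mathcal X$;*
- *$\|P_i\psi_i\|_H\le1$;*
- *$|P_i(w_l)-\mathsf a(\beta^{\psi_i}(w_l))|\le s$ whenever $\psi_i(w_l)\ne0$.*

*Present $w_1,\dots,w_N$ in order, each for a block of $n=\lfloor T/N\rfloor$ rounds, followed by arbitrary contexts. Then every algorithm has $\mathbb E_{\mathcal X}R_T\gtrsim Ts^2$, with a constant depending only on $p$ and $\sigma$.*

*Proof.* Let $\rho_i$ be the expected regret in block $i$ under $\mathbb P_{\mathcal X}$. Fix $i$ and drop it from $\psi_i$ and $P_i$.

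*Two alternatives.* Conditionally on $\beta^\psi$, on the event $G_i$, split the independent intercept as $\beta_J=\beta''+\zeta'P\psi$. Then
$$f(a,x)=f_0(a,x)+\zeta\psi(x)\{a-P(x)\},$$
where $f_0$ has coefficients $\beta^\psi$ and intercept $\beta''+(\zeta+\zeta')P\psi$.

Define a law $\mathbb Q_\pm$ as follows. Condition $(\beta^\psi,\beta'')$ on $G_i$, and independently draw $(\pm\zeta,\zeta+\zeta')$ uniformly from $[1,2]\times[-1,1]$. The prior density of this pair is bounded below on that rectangle, and $G_i\subseteq\mathcal C(\mathcal X)$. Hence $\mathbb Q_\pm\le C\,\mathbb P_{\mathcal X}$.

The triple $(f_0,P,|\zeta|)$ has the same law under both signs. We regard $\mathbb Q_\pm$ as laws of this triple together with the history through block $i$.

*Divergence.* Consider a round with context $w_l$, where $l\le i$ and $\psi(w_l)\ne0$. The curvature is at least $1$, so the maximizers of $f$ and $f_0$ differ by at most $|\zeta\psi(w_l)|\le3s$. The optimal action is thus within $4s$ of $P(w_l)$, and $\{a_t-P(w_l)\}^2\le4r_t+32s^2$. The chain rule gives
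$$\mathrm{KL}(\mathbb Q_+,\mathbb Q_-)\le\frac8{\sigma^2}\,\mathbb E_{\mathbb Q_+}\sum_{t\le in}\psi(x_t)^2\{a_t-P(x_t)\}^2\le C\sum_{l\le i}\psi_i(w_l)^2(\rho_l+ns^2)=:K_i.$$

*Regret.* At $w_i$ the two reward functions are $f_\pm(a)=f_0(a)\pm u\{a-P(w_i)\}$, with $u=|\zeta|s\in[s,1]$. Let $a_0\in[1/3,2/3]$ maximize $f_0$. Since $f_0''\ge-3$,
$$f_+(a_0+u/3)+f_-(a_0-u/3)\ge2f_0(a_0)+u^2/3.$$
Also $f_++f_-=2f_0\le2f_0(a_0)$. So the two regrets of any action sum to at least $s^2/3$. By (F6) and $\mathbb Q_\pm\le C\,\mathbb P_{\mathcal X}$, we obtain $\rho_i\gtrsim ns^2e^{-K_i}$.

*Averaging.* If $\sum_l\rho_l\ge Nns^2$, we are done, since $Nn\ge T/2$. Otherwise (a) and $ns^4\le1$ give
$$\frac1N\sum_iK_i\le\frac{2Cs^2}N\sum_l(\rho_l+ns^2)\le4Cns^4\le4C.$$
Jensen's inequality then gives $\sum_i\rho_i\gtrsim Nns^2e^{-4C}$. ∎

### E.2 Proof of Proposition 3, Part 2: Matérn Kernel

Let $m=\lceil T^{1/(4\nu+d)}\rceil$, and let $w_1,\dots,w_N$ be a grid of $N=m^d$ points with spacing $1/m$. Take $\psi_i=\psi_{w_i,1/m}$ from (F4) and $s=c_0m^{-\nu}$. Then $s^4\le N/T$. Condition (a) holds because $\psi_i(w_l)=0$ for $l\ne i$.

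Let $G_i$ be the event that $\beta^{\psi_i}$ is within $\eta$ of $\bar\beta$ on $\mathcal X$, and let $P_i$ be the constant $\mathsf a(\beta^{\psi_i}(w_i))$. By (F2), $(\beta_1,\dots,\beta_{J-1})$ is within $\eta/2$ of $\bar\beta$ with a fixed positive probability. Since $\sup|\psi_i|=s\to0$, the probability of $G_i$ is bounded below uniformly in $i$ and large $T$. So (b) holds, and Lemma 4 gives regret $\gtrsim Tm^{-2\nu}\gtrsim\mathfrak R_T$. ∎

### E.3 Proof of Proposition 3, Part 2: Gaussian Kernel

Put
$$\theta=\frac{\log T}{\log\log T},\quad m=\Big\lfloor\frac{\theta}{200d}\Big\rfloor,\quad K=\lceil0.3\,\theta\rceil,\quad\lambda=T^{-1/20},\quad Q=[0,1/\log T]^d.$$
Let $g(x)=E(x)(x^\alpha)_{|\alpha|\le m}\in\mathbb R^D$, where $D=\binom{m+d}d\asymp\theta^d$.

Use Lagrange interpolation on the uniform grid of $Q$ with $m+1$ points per axis. Each univariate basis polynomial has coefficient norm at most $(2m\log T)^m$. So every polynomial $\pi$ of degree at most $m$ satisfies
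$$\|\pi\|_1\le(m+1)^d(2m\log T)^{md}\max_Q|\pi|\le T^{1/100+o(1)}\max_Q|\pi|.$$
Since $E$ is bounded below on $Q$, for large $T$ we have
$$\max_{x\in Q}\{u^\top g(x)\}^2\ge T^{-1/40}\|u\|^2\quad\text{for all }u\in\mathbb R^D.\tag{8}$$

*Contexts.* Start from $A_1=\lambda I+g(0)g(0)^\top$, and write $q_i(x)=g(x)^\top A_i^{-1}g(x)$. We always have $q_i(0)<1$. As long as $\max_Qq_i\ge1$, continuity lets us choose $w_i\in Q$ with $q_i(w_i)=1$. We then set $A_{i+1}=A_i+g(w_i)g(w_i)^\top$, which doubles the determinant.

Suppose the construction stops after $i$ points. Then $\{u^\top g(x)\}^2\le u^\top A_{i+1}u$ on $Q$, so $A_{i+1}\succeq T^{-1/40}I$ by (8). Since $\det A_1=\lambda^D(1+1/\lambda)$, this forces
$$2^i\ge T^{D/40}/(1+T^{1/20}).$$
For large $T$ the construction therefore produces at least $N=\lfloor D\log T/40\rfloor$ points.

*Condition (a).* Set $s=(N/T)^{1/4}$ and $\psi_i(x)=s\,g(x)^\top A_i^{-1}g(w_i)$. Then $\psi_i(w_i)=s$. By the Sherman–Morrison formula,
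$$\psi_i(w_l)^2=2s^2\{q_i(w_l)-q_{i+1}(w_l)\}.$$
The sum over $i\ge l$ telescopes to at most $2s^2q_l(w_l)=2s^2$.

*Condition (b).* Since $\|A_i^{-1}g(w_i)\|\le\lambda^{-1/2}$, we can write $\psi_i=E\pi_i$ with $\deg\pi_i\le m$ and
$$\|\pi_i\|_1\le s\sqrt{D/\lambda}=T^{-0.225+o(1)}.$$
In particular, $\|\psi_i\|_H\le1$ for large $T$ by (F5).

The basis functions in (F5) have summable suprema on the closed complex unit polydisc $\mathbb D\supset\mathcal X$. Each $\beta_j$ therefore extends to a Gaussian element of the space of functions that are continuous on $\mathbb D$ and holomorphic inside. By (F2), its support contains the real constants, because $1/E$ is a uniform limit of real polynomials on $\mathbb D$.

Let $G_i$ be the event that $\beta^{\psi_i}$ is within $\eta$ of $\bar\beta$ on $\mathbb D$. Since $\max_i\sup_{\mathbb D}|\psi_i|\to0$, its probability is bounded below as in Section E.2.

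On $G_i$, the function $\mathsf a\circ\beta^{\psi_i}$ is holomorphic and bounded by $1$ in the polydisc. By Cauchy's estimates, its Taylor coefficients at $0$ have modulus at most $1$. Let $P_i$ be its Taylor polynomial of degree $K$. On $Q$ the approximation error is at most
$$\sum_{j>K}(d/\log T)^j=T^{-0.3+o(1)}\le s.$$
Finally, $\|P_i\|_1\le(K+1)^d$ and $\sqrt{(K+m)!}\le T^{0.1525+o(1)}$. So (F5) gives $\|P_i\psi_i\|_H\le T^{-0.0725+o(1)}\le1$.

Lemma 4 now gives regret $\gtrsim Ts^2=\sqrt{NT}\gtrsim\mathfrak R_T$. ∎

### E.4 Proof of Proposition 4

Let $\mathbb E_t$ denote expectation under the Gaussian posterior before round $t$, and let $\mu_t(a,x)=\mathbb E_tf(a,x)$. The context rule selects a maximizer of the continuous function
$$\rho_t(x)=\mathbb E_t\max_af(a,x)-\max_a\mu_t(a,x).$$
Every action then has conditional expected regret at least $\max_x\rho_t(x)$.

Write $x^{(1)}$ for the first coordinate of $x$, and define
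$$f_\circ(a,x)=(a-\tfrac12)^2+(a-\tfrac12)(x^{(1)}-\tfrac12).$$
Call $a$ *bad at $x$* if its regret under $f_\circ(\cdot,x)$ is at least $3/16$. Actions in $[1/4,3/4]$ are bad everywhere. Actions in $[1/2,1]$ are bad when $x^{(1)}=0$, and actions in $[0,1/2]$ are bad when $x^{(1)}=1$.

By (F2), the event $G=\{\|f-f_\circ\|_\infty\le1/32\}$ has probability $p>0$. For each $t$, its posterior probability is at least $p/2$ with probability at least $p/2$. Fix such a history with $t\le T$, and put $m=\lceil T^{1/(2\nu+d-1)}\rceil$. It suffices to prove $\max_x\rho_t(x)\gtrsim m^{-\nu}$, since summing over $t$ then gives the stated rate.

On $G$, a bad action has regret at least $1/8$. So if some maximizer of $\mu_t(\cdot,x)$ is bad at $x$, then $\rho_t(x)\ge p/16$ and we are done. Assume this never happens.

Consider a segment crossing $\mathcal X$ parallel to the first axis. It is covered by two nonempty closed sets: the points where $\mu_t(\cdot,x)$ has a maximizer $a'\le1/4$, and those where it has a maximizer $a''\ge3/4$. By connectedness, some point $w$ of the segment lies in both. At that point $X=f(a'',w)-f(a',w)$ is a centered Gaussian, so
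$$\rho_t(w)\ge\mathbb E_tX_+=\sqrt{\operatorname{Var}_t(X)/(2\pi)}.$$

Take $m^{d-1}$ such segments at mutual distance at least $1/m$. The open balls of radius $h=1/(2m)$ about their points $w$ are disjoint, so one of them contains at most $T/m^{d-1}$ past contexts. For that ball let $g(a,x)=a\,\psi_{w,h}(x)$. This function has norm at most $1$ in the RKHS of $k_f$. The Cauchy–Schwarz inequality in the posterior precision norm gives
$$\operatorname{Var}_t(X)\ge\frac{\{g(a'',w)-g(a',w)\}^2}{1+\sigma^{-2}\sum_{i<t}g(a_i,x_i)^2}\ge\frac{c_0^2h^{2\nu}/4}{1+\sigma^{-2}Tm^{1-d}h^{2\nu}}\gtrsim m^{-2\nu}.$$
Hence $\rho_t(w)\gtrsim m^{-\nu}$, as required. ∎
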